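\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\bb}{{\bm b}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\brho}{{\bm\rho}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\spn}{span}

\title{Optimal Deterministic, Randomized and Quantum Rates\\ for Integrating Countably-Parametric Holomorphic Maps}
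\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the mean of a $(\bb,\epsilon)$-holomorphic map on $[-1,1]^{\N}$ can be computed from $n$ black-box evaluations. Here $\bb\in\ell^p(\N)$ with $0<p<1$, and the parameters are i.i.d.\ with any law of infinite support, such as the uniform or the Chebyshev law. For real-valued maps, the optimal worst-case algebraic rate is $2/p-1$ for deterministic algorithms, $2/p-1/2$ for randomized algorithms, and $2/p$ for quantum algorithms. For maps into Euclidean $\R^D$, the minimal quantum error is $\sqrt{\min\{D,n\}}\,n^{-2/p+o(1)}$. Thus quantum queries improve the rate for scalar quantities of interest, though less than quadratically, and they do not improve it once $D\ge n$.

The main step is the quantum lower bound. It holds for queries of unlimited precision, and it cannot use the bump functions on which the standard proofs rest. We derive it from an uncertainty principle that bounds the quantum error in terms of the Gaussian width of a family of fooling functions. We also show that the two classical rates are already optimal for response surfaces of the affine-parametric diffusion equation with centered parameters. The quantum advantage over non-intrusive classical methods therefore holds for that model problem itself.
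\end{abstract}

\section{Introduction}

Many quantities computed in uncertainty quantification (UQ) are integrals over the parameters of a partial differential equation (PDE). Each value of the integrand costs one PDE solve. Such integrals are a natural target for quantum computers, because amplitude estimation needs quadratically fewer samples than the Monte Carlo method \cite{BHMT,Mon}. For the standard models of UQ, however, Monte Carlo is not the method to beat. The integrands are holomorphic in countably many parameters \cite{CDS,CCS}, and sparse grids exploit this to converge faster than plain amplitude estimation.

Aftab, Schwab, Yang and Zech \cite{ASYZ} brought this function class into quantum computing. They encode $n$-term generalized polynomial chaos (gPC) expansions of $(\bb,\epsilon)$-holomorphic maps by parameterized quantum circuits, and they obtain the classical approximation rates. They single out as a central challenge the question of when quantum methods surpass classical ones, and they name UQ as the application.

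Their circuits take the gPC coefficients as given. In UQ the coefficients are the unknowns, and the first of them is the mean
\[
I(f)=\int_U f(\by)\,d\varrho(\by),\qquad U=[-1,1]^{\N}.
\]
In this work we find the best algebraic rate at which $I(f)$ can be computed from evaluations of $f$, with and without a quantum computer.

\subsection{Contributions}

Let $\bb\in\ell^p(\N)$ with $0<p<1$, and let $\varrho$ be a product of identical measures of infinite support. We consider $(\bb,\epsilon)$-holomorphic maps with values in Euclidean $\R^D$. The algorithm knows $\bb$ and $\epsilon$, and its cost is the number $n$ of evaluations of $f$. Theorem~\ref{thm:main} gives the following minimal errors, in the worst case over $\|\bb\|_p\le1$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Algorithms & Minimal error & Sharp up to a factor\\
\hline
deterministic & $n^{-2/p+1}$ & $O(1)$\\
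randomized & $n^{-2/p+1/2}$ & $O(\sqrt{\log n})$\\
quantum, $D=1$ & $n^{-2/p}$ & $n^{o(1)}$\\
quantum, any $D$ & $\sqrt{\min\{D,n\}}\;n^{-2/p}$ & $n^{o(1)}$\\
quantum, $D\ge n^2$ & $n^{-2/p+1/2}$ & $O(1)$\\
\hline
\end{tabular}
\end{center}

For fixed $D$, the same exponents are optimal for every individual sequence $\bb$ whose summability exponent is $p$ (Theorem~\ref{thm:each}). The best earlier result that we know, in any of the three models, gives every rate below $2/p-1$ \cite{ZS}. Our results show that deterministic methods cannot improve this exponent, that randomization gains exactly $1/2$, and that quantum queries gain exactly another $1/2$. For scalar outputs, the randomized cost of reaching a given tolerance is essentially the quantum cost raised to the power $4/(4-p)$, which is less than $4/3$.

The upper bounds combine known tools. For the Chebyshev measure, $D=1$ and algebraically decaying $\bb$, we also give explicit circuits of polylogarithmic width and nearly linear size, with an arbitrarily small loss in the rate (Theorem~\ref{thm:circuit}).

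Our principal contribution is the quantum lower bound. The standard argument hides independent bits in bump functions with disjoint supports. Holomorphic classes contain no such functions, and one exact value of a holomorphic function can reveal any finite number of hidden bits. Moreover, a high-precision quantum query reveals a whole gradient \cite{Jor}.

We proceed in two steps. First we prove a general inequality (Theorem~\ref{thm:up}). Suppose that for every set of $2n$ points there is a fooling function, that is, one that vanishes on the set and has a large integral. Then the quantum error under a Gaussian prior is bounded below in terms of the reciprocal \emph{Gaussian width} of the family of fooling functions. Second, we exhibit a family of small width. It consists of sums of squares of polynomials of slowly growing degree in only $n^{o(1)}$ variables.

\subsection{Example: The Mean of an Elliptic Response Surface}
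\label{sec:example}

As in \cite{ASYZ}, consider on a bounded Lipschitz domain $\Omega$ the problem
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)=q\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,\qquad a(x,\by)=1+\sum_{j\ge1}y_j\psi_j(x).
\end{equation}
Fix $q,G\in H^{-1}(\Omega)$, scaled so that the response surface $F(\by)=G(u(\cdot,\by))$ has $F(0)=1$. For $\|\bb\|_1\le1/2$, let $\cP(\bb)$ be the set of all $F$ that arise from functions with $\|\psi_j\|_{L^\infty(\Omega)}\le b_j$. A non-intrusive method calls a solver for $F$ and has no other access to the $\psi_j$.

Let $b_j$ be proportional to $j^{-s}$ with $s>1$, and let the parameters have mean zero. Theorem~\ref{thm:pde} shows that the optimal non-intrusive classical rates on $\cP(\bb)$ are $2s-1$ and $2s-1/2$. Calling the same solver in superposition gives every rate below $2s$. We prove optimality of the quantum rate for the holomorphic class only, not for the smaller set $\cP(\bb)$.

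\subsection{Related Works}

\subsubsection{Numerical Analysis Literature}

Summability of the gPC coefficients of holomorphic maps was established in \cite{CDS,CCS}. For integration, the rate $1/p-1$ was obtained for Smolyak quadrature in \cite{SS}, and the rate $1/p$ for higher-order quasi-Monte Carlo rules in \cite{DLS}. Zech and Schwab \cite{ZS} observed that Smolyak rules integrate the terms that are linear in some variable exactly, and obtained every rate below $2/p-1$. Lemmas~\ref{lem:diff} and~\ref{lem:sum} are a version of their argument with uniform constants. Sampling the terms of a telescoping series at random is familiar from \cite{RG}.

Adcock, Dexter and Moraga \cite{ADM} proved that the $L^2$ approximation rate $1/p-1/2$ is optimal for adaptive linear information. Such bounds do not apply to integration, which is a single linear functional. Sums of squares are classical fooling functions for cubature \cite{Str}; see also \cite{HKNV}. Lower bounds for randomized algorithms by averaging over a prior are standard \cite{TWW}.

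\subsubsection{Quantum Computing Literature}

Novak \cite{Nov} and Heinrich \cite{H02,H03} determined the quantum complexity of integration in H\"older, Lebesgue and Sobolev classes. Their lower bounds embed discrete summation problems \cite{NW} by means of disjointly supported functions. For recent work on classes of finite smoothness see \cite{KU,H26}, and for quantum algorithms for PDEs with uncertain data see \cite{GJL}. Cornelissen, Hamoudi and Jerbi \cite{CHJ} treated means of unstructured random vectors. We use their estimator, and our dependence on $D$ mirrors theirs.

Few queries to a linearly parameterized oracle produce amplitudes with restricted Fourier support. This fact underlies work on polynomial interpolation \cite{CCH} and on matrix-vector queries \cite{CHL}. The closest work to our lower bound is that of Childs \cite{Chi}. He uses witnesses whose Fourier transforms vanish on low-rank matrices to bound the query complexity of the trace and other functions of real matrices. We take the Fourier-support idea from this line of work. The Gaussian-width criterion, and its application to holomorphic integration, are new to our knowledge.

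\subsection{Organization}

Section~\ref{sec:prel} defines the function class and the models of computation, and states the results that we quote. Section~\ref{sec:main} proves the upper bounds, then the lower bounds, and then the main theorems. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}
\label{sec:prel}

\subsection{Notation and Terminology}

Let $\cF$ be the set of finitely supported multi-indices $\bnu\in\N_0^{\N}$. We write $|\bnu|_1=\sum_j\nu_j$, $|\bnu|_0=\#\supp\bnu$, $\bnu!=\prod_j\nu_j!$ and $\brho^{\bnu}=\prod_j\rho_j^{\nu_j}$. The symbol $|\cdot|$ denotes the Euclidean norm, and matrices carry the Frobenius inner product. The volume $v_D$ of the unit ball of $\R^D$ satisfies
\begin{equation}\label{eq:ball}
v_D\le(2\pi e/D)^{D/2}.
\end{equation}
Positive constants $c,C$ may change from line to line. They never depend on $n$ or $D$.

Throughout, $\varrho=\bigotimes_{j\ge1}\varrho^{(1)}$, where $\varrho^{(1)}$ is a Borel probability measure on $[-1,1]$ with infinite support, mean $\mu$ and variance $\sigma^2$.

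\subsection{Holomorphy}

Fix $\epsilon>0$. Let $\bb\in\ell^1(\N)$ be positive and, after reordering the variables, nonincreasing. For $\rho\ge1$ let $\cE_\rho=\{(z+z^{-1})/2:1\le|z|\le\rho\}$, and put $\cE_{\brho}=\prod_j\cE_{\rho_j}$. As in \cite{ASYZ,ADM}, a sequence $\brho\in[1,\infty)^{\N}$ is \emph{admissible} if
\[
\sum_{j\ge1}b_j\Big(\frac{\rho_j+\rho_j^{-1}}2-1\Big)\le\epsilon .
\]
This holds in particular if $\sum_jb_j(\rho_j-1)\le\epsilon$. The union $\cE(\bb,\epsilon)$ of all admissible $\cE_{\brho}$ satisfies
\begin{equation}\label{eq:region}
\sum_{j\ge1}b_j|z_j|\le\|\bb\|_1+\epsilon\qquad\text{for all }\bz\in\cE(\bb,\epsilon).
\end{equation}

\begin{definition}
For $D\in\N$, the class $\cH_D(\bb,\epsilon)$ consists of the maps $f:U\to\R^D$ that extend to maps $\cE(\bb,\epsilon)\to\C^D$ with $|f|\le1$. On each admissible $\cE_{\brho}$ the extension must be continuous in the product topology, and holomorphic in each variable in the interior of its ellipse.
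\end{definition}

Multiplying $\bb$ and $\epsilon$ by the same factor does not change the class. A normalization of $\bb$ is therefore no restriction.

\subsection{Algorithms and Minimal Errors}

A \emph{deterministic} algorithm evaluates $f$ exactly at $n$ adaptively chosen points of $U$ and outputs a vector in $\R^D$. A \emph{randomized} algorithm may also use a random seed. The points and the output are Borel functions of the seed and of the values seen so far.

\begin{definition}\label{def:q}
A \emph{quantum query} is a unitary
\[
O_f=\sum_{i}|i\rangle\langle i|\otimes R_i\big(f(\by^i)\big)
\]
on a finite-dimensional space, where $\by^i\in U$ and each $R_i$ is a unitary-valued Borel map on $\R^D$. A \emph{quantum algorithm with $n$ queries} prepares the state
\[
\psi(f)=V_nO^{(n)}_fV_{n-1}\cdots V_1O_f^{(1)}V_0|0\rangle,
\]
where the unitaries $V_t$ do not depend on $f$. It measures in the computational basis, and on outcome $x$ it outputs a vector $\varphi(x)\in\R^D$.
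\end{definition}

There is no limit on the number of qubits or on the precision. Intermediate measurements can be deferred. The definition covers the queries of \cite{H02} with Borel coding, phase queries, and their inverses and controlled versions. Our algorithms use only standard queries, which add a fixed-point approximation of $f(\by^i)$ to a register.

For $*\in\{\mathrm{det},\mathrm{ran},\mathrm q\}$, let $e_n^*(\bb,D)$ be the infimum of all $\delta$ with the following property. Some algorithm of that type, with $n$ evaluations or queries, outputs a vector within $\delta$ of $I(f)$ with probability at least $3/4$ for every $f\in\cH_D(\bb,\epsilon)$. We put
\[
\bar e_n^{\,*}(p,D)=\sup\{e_n^*(\bb,D):\|\bb\|_p\le1\}.
\]
The \emph{rate} of a sequence $(e_n)$ is $\sup\{r:e_n=O(n^{-r})\}$.

\subsection{Quantum Mean Estimation}

Let $X$ be a random vector in $\R^D$ on a finite probability space, with $|X|\le1$. A \emph{call} is one use of a unitary that prepares the distribution, of a unitary that writes $X$ to a register, or of an inverse of these.

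\begin{proposition}[\cite{BHMT} for $D=1$, \cite{CHJ} in general]\label{prop:mean}
Let $T\in\N$ and $0<\delta<1/2$. With $O(T\log(1/\delta))$ calls one can estimate $\EE X$, with probability at least $1-\delta$, to within $1/T$ if $D=1$ and to within $C\sqrt D\log^C(3DT)/T$ in general. For $D=1$ the overhead in qubits, and in gates per call, is polynomial in $\log T$ and the register sizes.
\end{proposition}

\subsection{Gaussian Vectors and Sign Patterns}

Let $g$ be a standard Gaussian vector in a Euclidean space $E$. The \emph{Gaussian width} of a bounded set $H\subset E$ is $\omega(H)=\EE\sup_{h\in H}\langle g,h\rangle$. We use four standard facts; see \cite{Ver} for the first three and \cite{TWW} for the last.
\begin{enumerate}
\item[(G1)] $\mathbb P(|g|\ge\sqrt{\dim E}+t)\le e^{-t^2/2}$ for $t\ge0$.
\item[(G2)] (Sudakov--Fernique.) If centered Gaussian processes satisfy $\EE(X_s-X_t)^2\le\EE(Y_s-Y_t)^2$ for all $s,t$, then $\EE\sup_tX_t\le\EE\sup_tY_t$.
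\item[(G3)] (Dudley.) If a set $H$ of unit vectors is covered by $K(\delta)$ balls of radius $\delta$ for each $\delta\in(0,2]$, then $\omega(H)\le C\int_0^2\sqrt{\log K(\delta)}\,d\delta$.
\item[(G4)] Suppose that finitely many linear functionals of $g$ are observed, each chosen as a Borel function of the earlier observations. Conditionally on the observations, the component of $g$ in the common kernel of these functionals is standard Gaussian, and the orthogonal component is determined.
\end{enumerate}

\begin{proposition}[Warren \cite{War}]\label{prop:warren}
Let $J\ge\ell$ and $d\ge1$. Then $J$ real polynomials of degree at most $d$ in $\ell$ variables attain at most $(4edJ/\ell)^\ell$ sign patterns in $\{-1,1\}^J$.
\end{proposition}

\section{Optimal Integration Rates}
\label{sec:main}

\subsection{Tensorized Differences of Gauss Rules}

Let $Q_k$ be the Gauss rule for $\varrho^{(1)}$ with $k+1$ nodes. It has positive weights and is exact up to degree $2k+1$. In particular, $Q_0$ is evaluation at $\mu$. Put $\Delta_0=Q_0$, $\Delta_k=Q_k-Q_{k-1}$ and $\Delta_{\bnu}=\bigotimes_j\Delta_{\nu_j}$. Computing $\Delta_{\bnu}f$ takes at most
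\[
w_{\bnu}=\prod_j(2\nu_j+1)
\]
evaluations of $f$.

\begin{lemma}\label{lem:diff}
Let $f\in\cH_D(\bb,\epsilon)$ and $\bnu\in\cF$. Let $\brho$ be admissible, with $\rho_j\ge\kappa>1$ on $\supp\bnu$. Then
\[
|\Delta_{\bnu}f|\le C_\kappa^{|\bnu|_0}\brho^{-2\bnu},\qquad C_\kappa=4\kappa/(\kappa-1).
\]
If $\sum_{\bnu}|\Delta_{\bnu}f|<\infty$, then $I(f)=\sum_{\bnu\in\cF}\Delta_{\bnu}f$.
\end{lemma}

\begin{proof}
By pairing with a unit vector we may assume $D=1$. Consider a univariate complex function that is continuous and bounded by $1$ on $\cE_\rho$ and holomorphic inside. Its $i$th Chebyshev coefficient has modulus at most $2\rho^{-i}$. On $[-1,1]$ it is therefore within $2\rho^{-2k}/(1-\rho^{-1})$ of a polynomial of degree $2k-1$. For $k\ge1$, the functional $\Delta_k$ annihilates that polynomial and has norm at most $2$. Applying this bound in each variable of $\supp\bnu$ in turn gives the first claim.

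The sum of $\Delta_{\bnu}f$ over $\bnu\in\{0,\dots,k\}^d$ equals $Q_k^{\otimes d}$ applied to $f(y_1,\dots,y_d,\mu,\mu,\dots)$. As $k\to\infty$ it tends to the integral of this continuous function. As $d\to\infty$ these integrals tend to $I(f)$, by continuity and dominated convergence.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $0<p<1$ and $\|\bb\|_p\le1$. There are numbers $a_{\bnu}>0$ such that $|\Delta_{\bnu}f|\le a_{\bnu}$ for all $D$ and all $f\in\cH_D(\bb,\epsilon)$, and
\[
\sum_{\bnu\in\cF}w_{\bnu}^3\,a_{\bnu}^{p/2}\le C(p,\epsilon).
\]
\end{lemma}

\begin{proof}
Put
\[
\kappa=1+\epsilon/2,\qquad B=27C_\kappa(2e/\epsilon)^p,\qquad B'=(2^pB)^{1/(1-p)},\qquad\beta_j=b_j^p.
\]
The set $J=\{j:B'\beta_j>1/2\}$ has at most $2B'$ elements. Given $\bnu$, let $\bnu'$ be its restriction to the complement of $J$. Define
\[
\rho_j=\kappa+\frac{\epsilon\nu_j}{2b_j|\bnu'|_1}\quad\text{for }j\in\supp\bnu',\qquad\rho_j=\kappa\quad\text{otherwise}.
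\]
Since $\|\bb\|_1\le1$, this $\brho$ is admissible. Let $a_{\bnu}$ be the bound of Lemma~\ref{lem:diff}.

The sum to be estimated is the product of a sum over indices supported in $J$ and a sum over indices supported outside $J$. The first factor is at most $\big(C_\kappa\sum_{k\ge0}(2k+1)^3\kappa^{-pk}\big)^{2B'}$.

For the second factor we use $w_{\bnu}\le3^{|\bnu|_1}$ and $\prod_{j\in\supp\bnu}(|\bnu|_1/\nu_j)^{\nu_j}\le e^{|\bnu|_1}|\bnu|_1!/\bnu!$. Its terms are then at most
\[
B^{|\bnu|_1}\Big(\frac{|\bnu|_1!}{\bnu!}\Big)^p\bm\beta^{\bnu}
=\Big(\frac{|\bnu|_1!}{\bnu!}(\bm\beta/2)^{\bnu}\Big)^p\big((B'\bm\beta)^{\bnu}\big)^{1-p}.
\]
By H\"older's inequality and the multinomial theorem, their sum is at most
\[
\Big(\sum_{k\ge0}2^{-k}\Big)^p\prod_{j\notin J}(1-B'\beta_j)^{-(1-p)}\le2e^{2B'}.\qedhere
\]
\end{proof}

\subsection{Upper Bounds}

We compute the terms with large $a_{\bnu}$ directly and estimate the sum of the others by importance sampling. In the quantum case this is a linear combination over multi-indices, as in \cite{ASYZ}. The amplitudes now come from the known bounds $a_{\bnu}$ and not from the unknown coefficients.

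\begin{theorem}\label{thm:upper}
Let $0<p<1$ and $\|\bb\|_p\le1$. There is $C=C(p,\epsilon)$ such that for all $n\ge3$ and $D\ge1$,
\begin{gather*}
e_n^{\rm det}(\bb,D)\le Cn^{1-2/p},\qquad e_n^{\rm ran}(\bb,D)\le Cn^{1/2-2/p},\qquad e_n^{\rm q}(\bb,1)\le Cn^{-2/p},\\
e_n^{\rm q}(\bb,D)\le C\min\{\sqrt D\log^Cn,\sqrt n\}\,n^{-2/p}.
\end{gather*}
\end{theorem}

\begin{proof}
It suffices to reach these errors with $O(n)$ evaluations. Put $r=2/p$ and group the indices by cost:
\[
\cF_\ell=\{\bnu:2^\ell\le w_{\bnu}<2^{\ell+1}\},\qquad n_\ell=\lfloor4^{-\ell}n\rfloor,\qquad\ell\ge0.
\]
By Lemma~\ref{lem:sum}, the $\ell^{p/2}$ quasi-norm of $(a_{\bnu})_{\bnu\in\cF_\ell}$ is at most $C8^{-r\ell}$. We discard the groups with $4^\ell>n$. They contribute at most $Cn^{-r}$ in total.

In each remaining group we compute the $n_\ell$ terms with the largest $a_{\bnu}$, or all terms if there are fewer. Let $t_\ell$ be the sum of $a_{\bnu}$ over the rest of the group. Stechkin's inequality gives $t_\ell\le C8^{-r\ell}n_\ell^{1-r}$. If $t_\ell>0$, draw $\bnu$ from this rest with probability $a_{\bnu}/t_\ell$ and put $X_\ell=\Delta_{\bnu}f/a_{\bnu}$. Then $|X_\ell|\le1$, and the rest of the group sums to $t_\ell\,\EE X_\ell$.

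Suppose that each $\EE X_\ell$ is estimated to within $Cn_\ell^{-\gamma}$, where $0\le\gamma\le1$. Since $n_\ell\ge4^{-\ell}n/2$, the resulting error is at most
\begin{equation}\label{eq:levels}
C\sum_\ell8^{-r\ell}n_\ell^{1-r-\gamma}\le Cn^{1-r-\gamma}\sum_\ell2^{-r\ell}\le Cn^{1-r-\gamma}.
\end{equation}

The deterministic algorithm uses the estimate $0$, which gives $\gamma=0$. The randomized algorithm averages $n_\ell$ samples of $X_\ell$. This gives $\gamma=1/2$ in root mean square for every $D$, and Markov's inequality gives the required probability.

The quantum algorithm first restricts the distribution of $\bnu$ to a finite set. It also rounds the values of $f$ finely enough that $\EE X_\ell$ changes by at most $1/n_\ell$ in total. One call to $X_\ell$ then takes $O(2^\ell)$ queries. We apply Proposition~\ref{prop:mean} with $T=n_\ell$ and failure probability $2^{-\ell-3}$. This gives \eqref{eq:levels} with $\gamma=1$ if $D=1$, and with an extra factor $\sqrt D\log^Cn$ if $D\le n$. After the same truncation and rounding, the randomized algorithm is itself a quantum algorithm, which gives the remaining bound.

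In every case the number of evaluations is at most $C\sum_\ell(\ell+1)2^\ell n_\ell=O(n)$.
\end{proof}

\subsection{Circuit Width and Size}

Theorem~\ref{thm:upper} does not count the gates that prepare the distribution of $\bnu$. For algebraic decay, a suitable code for multi-indices lets us use uniform superpositions.

\begin{theorem}\label{thm:circuit}
Let $\varrho^{(1)}$ be the Chebyshev measure, let $b_j\le j^{-s}$ with $s>1$, and let $r<2s$. For every $n\ge3$ there is a quantum algorithm with error $O(n^{-r})$ on $\cH_1(\bb,\epsilon)$ that uses $O(n)$ queries, each returning $O(\log n)$ bits. Its circuits have width $\log^{O(1)}n$ and contain $n\log^{O(1)}n$ further one- and two-qubit gates in total.
\end{theorem}

\begin{proof}
Choose $0<\delta<\min\{1/2,(s-1)/2\}$ so small that $r'=2(s-2\delta)/(1+\delta)$ satisfies $r'\ge2$ and $(1-2\delta)r'\ge r$.

Let $\bnu$ have support $j_1<\dots<j_k$, and put $g_i=j_i-j_{i-1}$ with $j_0=0$. Encode $\bnu$ by concatenating the Elias $\delta$-codewords \cite{Eli} of $g_1,\nu_{j_1},\dots,g_k,\nu_{j_k}$. The Elias code is prefix-free and uses $\log_2g+O(\log\log(4g))$ bits for the integer $g$. Our encoding is therefore injective and decodable in polynomial time, and its length satisfies
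\[
2^{\len(\bnu)}\le\prod_i(Cg_i\nu_{j_i})^{1+\delta}.
\]

Put $\rho_{j_i}=\kappa+c\,g_ij_i^{s-1-\delta}$, and $\rho_j=1$ off the support. We have $\sum_ig_ij_i^{-1-\delta}\le\sum_jj^{-1-\delta}$. Hence $\brho$ is admissible for some $\kappa>1$ and $c>0$ that do not depend on $\bnu$. Since $g_i\le j_i$, we also have $\rho_{j_i}\ge c\,g_i^{s-2\delta}j_i^{\delta}$. With $\tau=2s/\delta$, Lemma~\ref{lem:diff} gives
\[
w_{\bnu}^\tau\,2^{r'\len(\bnu)}|\Delta_{\bnu}f|
\le\prod_iC\nu_{j_i}^{C}\kappa^{-2(\nu_{j_i}-1)}j_i^{-2\delta}
\le\prod_{j\ge1}\max\{1,C'j^{-2\delta}\}=:C_1<\infty.
\]

Let $T=\lceil n^{1-2\delta}\rceil$. Discard all $\bnu$ with $w_{\bnu}>n^\delta$ or $\len(\bnu)>2\log_2T$. There are at most $2^\ell$ indices of length $\ell$, so the discarded terms sum to $O(n^{-2s}+T^{2-2r'})=O(T^{-r'})$. Compute the at most $2T$ retained terms of length at most $\log_2T$ directly.

For each remaining length $\ell$, prepare the uniform superposition of $\ell$-bit strings. Put $X=2^{r'\ell}\Delta_{\bnu}f/C_1$ if the string encodes a retained $\bnu$, and $X=0$ otherwise. Proposition~\ref{prop:mean}, with failure probability $c/\log n$, gives the sum of the terms of length $\ell$ to within $O(2^{(1-r')\ell}/T)$. The total error is $O(T^{-r'})=O(n^{-r})$. The number of queries is $O(Tn^\delta\log^2n)=O(n)$.

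To evaluate $X$, loop over the at most $n^\delta$ nodes of $\Delta_{\bnu}$. Each node is labeled by $O(\log n)$ bits. At each node we query, add the weighted value to an accumulator, and undo the query. The weights of $Q_k$ all equal $1/(k+1)$, and all scaling factors are polynomial in $n$. Thus $O(\log n)$ bits of precision suffice, and each pass of the loop is a reversible computation of size $\log^{O(1)}n$.
\end{proof}

\subsection{An Uncertainty Principle for Quantum Queries}

Let $E$ be a finite-dimensional Euclidean space. For $A=(A^1,\dots,A^D)\in E^D$ and $h\in E$, write $\langle A,h\rangle=(\langle A^l,h\rangle)_{l}\in\R^D$. Given vectors $e_{\by}\in E$ for $\by\in U$, consider the functions
\[
f_A(\by)=\langle A,e_{\by}\rangle.
\]
For finite $S\subset U$ put $L_S=\spn\{e_{\by}:\by\in S\}$.

The idea of the next proof is to regard $A$ as the position of a quantum system in a Gaussian state. Queries at the points of $S$ move its momentum only within $L_S^D$. The fooling functions then confine the momentum conjugate to the target functional, so that functional cannot be localized.

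\begin{theorem}\label{thm:up}
Let $u\in E$ be a unit vector, let $\alpha>0$, and let $H\subset E$ be a set of unit vectors. Suppose that for every $S\subset U$ with $\#S\le2n$ there is $h\in H$ with
\[
h\perp L_S\qquad\text{and}\qquad\langle u,h\rangle\ge\alpha.
\]
Let $A$ be standard Gaussian in $E^D$. Then any quantum algorithm with $n$ queries to $f_A$ outputs a vector within distance
\[
\delta=\frac{\alpha D}{700\,(\sqrt D+\omega(H))}
\]
of $\langle A,u\rangle$ with probability at most $1/4$. The probability is over $A$ and the measurement.
\end{theorem}

\begin{proof}
\emph{Step 1: Truncating the prior in Fourier space.} Let $\gamma_0$ be the square root of the standard Gaussian density on $E^D$. We use the unitary Fourier transform with kernel $e^{-i\xi\cdot A}$. Then $|\widehat\gamma_0|^2$ is the density of $G/2$, where $G$ is standard Gaussian in $E^D$.

For unit vectors $\theta\in\R^D$ and $h\in H$, compare the processes $\theta\cdot\langle G,h\rangle$ and $\theta\cdot g'+\langle g,h\rangle$, where $g'\in\R^D$ and $g\in E$ are independent standard Gaussian vectors. With $a=\theta\cdot\theta'$ and $b=\langle h,h'\rangle$, their mean square increments are $2-2ab$ and $4-2a-2b$. The second exceeds the first by $2(1-a)(1-b)\ge0$. So (G2) gives
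\[
\EE\sup_{h\in H}|\langle G,h\rangle|\le\sqrt D+\omega(H).
\]
Put $R=8(\sqrt D+\omega(H))$ and
\[
\cN=\{\xi\in E^D:|\langle\xi,h\rangle|\le R\text{ for all }h\in H\}.
\]
By Markov's inequality, $|\widehat\gamma_0|^2$ has mass at most $1/16$ outside the closed set $\cN$. Define $\gamma$ by $\widehat\gamma=\mathbf 1_{\cN}\widehat\gamma_0$. Then $\|\gamma\|_2\le1$ and $\|\gamma-\gamma_0\|_2\le1/4$.

\emph{Step 2: The Fourier support after $n$ queries.} Let $\psi_x(A)$ be the amplitude of outcome $x$ on input $f_A$, so that $\sum_x|\psi_x(A)|^2=1$. Expand the product in Definition~\ref{def:q}. This writes $\psi_x$ as a finite sum of bounded Borel functions $\chi_S$. Here $\#S\le n$, and $\chi_S$ depends only on the values of $f_A$ on $S$, hence only on the component of $A$ in $L_S^D$.

Let $Z=(L_S^\perp)^D$. The Fourier transform of a function in $L^2(E^D)$ vanishes a.e.\ outside $\cN+L_S^D$ if and only if its partial Fourier transform in the $Z$ variables vanishes for a.e.\ frequency outside the projection of $\cN$ to $Z$. Multiplication by $\chi_S$ commutes with this partial transform, so it preserves the property. Therefore the Fourier transform of $v_x=\psi_x\gamma$ vanishes a.e.\ outside
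\[
\Sigma=\bigcup_S\,(\cN+L_S^D).
\]
This is a finite union of $\sigma$-compact sets, over sets $S$ with $\#S\le n$.

\emph{Step 3: The fibers of $\Sigma$ are small.} Split $E=\R u\oplus u^\perp$. Accordingly write $A=(t,B)$ with $t=\langle A,u\rangle\in\R^D$, and write frequencies as $(s,\eta)$. Suppose that $(s,\eta)$ and $(s',\eta)$ both lie in $\Sigma$, say
\[
(s,\eta)\in\xi+L_S^D,\qquad(s',\eta)\in\xi'+L_{S'}^D,\qquad\xi,\xi'\in\cN.
\]
Choose $h\in H$ for the set $S\cup S'$. Pairing the difference with $h$ gives
\[
\langle u,h\rangle\,(s-s')=\langle\xi-\xi',h\rangle.
\]
Hence $|s-s'|\le2R/\alpha$. For each $\eta$, the fiber $\{s:(s,\eta)\in\Sigma\}$ thus lies in a ball of radius $2R/\alpha$.

\emph{Step 4: The uncertainty principle.} We argue as in \cite{DS}. Let $v\in L^2(\R^D)$ have its Fourier transform supported in a ball of radius $2R/\alpha$. Fourier inversion and the Cauchy--Schwarz inequality give $\|v\|_\infty^2\le(2\pi)^{-D}v_D(2R/\alpha)^D\|v\|_2^2$. By \eqref{eq:ball}, for every $t_0\in\R^D$,
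\[
\int_{|t-t_0|\le\delta}|v|^2\,dt\le\Big(\frac{2eR\delta}{\alpha D}\Big)^D\|v\|_2^2=\Big(\frac{16e}{700}\Big)^D\|v\|_2^2\le\frac1{16}\|v\|_2^2.
\]
By Step 3 this applies, for a.e.\ $\eta$, to the partial Fourier transform of $v_x$ in $B$. Let $W_x=\{(t,B):|t-\varphi(x)|\le\delta\}$. Integrating over $\eta$, using Plancherel's theorem, and summing over $x$, we obtain
\[
\sum_x\int_{W_x}|\psi_x\gamma|^2\le\frac1{16}\sum_x\|\psi_x\gamma\|_2^2\le\frac1{16}.
\]
The success probability is $\sum_x\int_{W_x}|\psi_x\gamma_0|^2$. By the triangle inequality, its square root is at most $1/4+\|\gamma-\gamma_0\|_2\le1/2$.
\end{proof}

\subsection{Quadratic Forms in a gPC Basis}

Let $\phi=(\phi_1,\dots,\phi_N)^\top$ consist of polynomials of total degree at most $k$ in $y_1,\dots,y_m$ that are orthonormal in $L^2_\varrho(U)$. Assume $N\ge4n$, and put
\[
\Lambda=\sup_{\bz\in\cE(\bb,\epsilon)}\sum_{i=1}^N|\phi_i(\bz)|.
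\]
Take $E=\R^{N\times N}$ and $e_{\by}=\phi(\by)\phi(\by)^\top$. For $A\in E^D$, with entries $A_{ij}\in\R^D$, we then have
\begin{equation}\label{eq:fA}
f_A=\sum_{i,j}A_{ij}\phi_i\phi_j,\qquad I(f_A)=\langle A,\Id\rangle,\qquad\sup_{\cE(\bb,\epsilon)}|f_A|\le\Lambda^2\max_{i,j}|A_{ij}|.
\end{equation}

For finite $S\subset U$, let $P_S$ be the orthogonal projection of $\R^N$ onto the complement of $\spn\{\phi(\by):\by\in S\}$. The function $f_{P_S}=|P_S\phi|^2$ vanishes on $S$. Its integral is the rank of $P_S$. Thus, for $\#S\le2n$,
\begin{equation}\label{eq:PS}
P_S\perp L_S,\qquad\langle\Id,P_S\rangle=|P_S|^2\ge N/2.
\end{equation}
Our family of fooling functions is $H=\{P_S/|P_S|:\#S\le2n\}$. It lies in a space of dimension $N^2$, but it depends on only $2nm$ real parameters.

The next lemma turns this into a bound on its width. Estimates of this kind are known; see \cite{ZK}. We include a short proof.

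\begin{lemma}\label{lem:dir}
Let $\pi_0:\R^\ell\to E$ be a polynomial map of degree at most $d$, where $d,\ell\ge1$, and let $0<\delta\le2$. The set of unit vectors $\pi_0(x)/|\pi_0(x)|$ with $\pi_0(x)\ne0$ can be covered by $(100d/\delta)^{2\ell}$ balls of radius $\delta$.
\end{lemma}

\begin{proof}
It suffices to bound the size $K$ of a $\delta$-separated subset. Put $t=\ell^{-1}\log K$. We may assume $t\ge1$.

A uniformly random hyperplane through the origin separates two of the $K$ vectors with probability at least $\delta/\pi$, and almost surely contains none of them. Let $J=\lceil2\pi\delta^{-1}\log K\rceil$, so that $\ell\le J\le9t\ell/\delta$. Since $\binom K2e^{-J\delta/\pi}<1$, there are $J$ hyperplanes that separate all pairs and contain none of the vectors.

If $g_1,\dots,g_J$ are their normals, the polynomials $\langle g_i,\pi_0(x)\rangle$ attain at least $K$ sign patterns. Proposition~\ref{prop:warren} gives $e^t\le36edt/\delta$. As $t\le e^{t/2}$, we conclude that $e^{t/2}\le100d/\delta$.
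\end{proof}

\begin{lemma}\label{lem:width}
We have $\omega(H)\le\min\{N,\;C\sqrt{nm\log(2kn)}\}$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
The first bound holds because $\dim E=N^2$. Given $S$, choose $\by^1,\dots,\by^r\in S$ such that the columns of $\Phi=(\phi(\by^1),\dots,\phi(\by^r))$ form a basis of the span of $\phi(S)$. If $r=0$, then $P_S=\Id$. Otherwise $\det(\Phi^\top\Phi)>0$ and
\[
\det(\Phi^\top\Phi)\,P_S=\det(\Phi^\top\Phi)\,\Id-\Phi\,\mathrm{adj}(\Phi^\top\Phi)\,\Phi^\top.
\]
For each $r\le2n$, the right side is a polynomial map of degree at most $4kn$ in at most $2nm$ real variables. By Lemma~\ref{lem:dir}, the set $H$ is covered by $(2n+1)(400kn/\delta)^{4nm}$ balls of radius $\delta$. Now apply (G3).
\end{proof}

\begin{proposition}\label{prop:lower}
With $\lambda=1+2\sqrt{\log(2N)/D}$, we have
\[
e_n^{\rm det}(\bb,D)\ge\frac N{2\Lambda^2},\qquad
e_n^{\rm ran}(\bb,D)\ge\frac{\sqrt N}{10\lambda\Lambda^2},\qquad
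e_n^{\rm q}(\bb,D)\ge\frac{\sqrt N}{1000\lambda\Lambda^2\,\big(1+\omega(H)/\sqrt D\big)}.
\]
\end{proposition}

\begin{proof}
\emph{Deterministic algorithms.} Let $S$ be the set of points used on the input $0$. The entries of $P_S$ have modulus at most $1$. By \eqref{eq:fA}, the two maps $\pm\Lambda^{-2}(f_{P_S},0,\dots,0)$ belong to $\cH_D(\bb,\epsilon)$. They produce the same output, and their integrals are at least $N/\Lambda^2$ apart.

\emph{Reduction to a Gaussian prior.} Let $A$ be standard Gaussian in $E^D$. By (G1) and a union bound, $\max_{i,j}|A_{ij}|\le\lambda\sqrt D$ with probability at least $3/4$. On this event, $f_A/(\lambda\sqrt D\Lambda^2)$ belongs to $\cH_D(\bb,\epsilon)$. An algorithm with error $\eta$ on the class therefore yields one that finds $I(f_A)$ to within $\lambda\sqrt D\Lambda^2\eta$ with probability at least $9/16$. It remains to exhibit radii within which the success probability is at most $1/4$.

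\emph{Randomized algorithms.} Condition on the seed and on the observations, which are made on a set $S$. By (G4), $I(f_A)$ is then Gaussian with covariance $v$ times the identity of $\R^D$. Here $v$ is the squared norm of the projection of $\Id$ to $L_S^\perp$. By \eqref{eq:PS},
\[
v\ge\langle\Id,P_S\rangle^2/|P_S|^2\ge N/2.
\]
By \eqref{eq:ball}, any ball of radius $\delta=\sqrt{DN}/10$ has conditional probability at most $(e\delta^2/(Dv))^{D/2}\le1/4$.

\emph{Quantum algorithms.} By \eqref{eq:PS}, Theorem~\ref{thm:up} applies with $u=\Id/\sqrt N$ and $\alpha=1/\sqrt2$. Since $I(f_A)=\sqrt N\langle A,u\rangle$ and $700\sqrt2<1000$, we may take the radius $D\sqrt N/(1000(\sqrt D+\omega(H)))$.
\end{proof}

\begin{remark}
The gradient of $|P_S\phi|^2$ also vanishes on $S$. So \eqref{eq:PS} remains true if $L_S$ is enlarged by the first partial derivatives of $e_{\by}$ at the points of $S$. With this change the proofs above show that Proposition~\ref{prop:lower} holds even when every evaluation or query also returns the gradient of $f$, as an adjoint solver would.
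\end{remark}

\subsection{The Optimal Rates for Holomorphic Maps}

\begin{theorem}\label{thm:main}
Let $0<p<1$. There are constants $c,C>0$, depending only on $p$, $\epsilon$ and $\varrho^{(1)}$, such that for all $n\ge3$ and $D\ge1$,
\begin{align*}
c\,n^{1-2/p}&\le\bar e_n^{\,\rm det}(p,D)\le C\,n^{1-2/p},\\
c\,(\log n)^{-1/2}\,n^{1/2-2/p}&\le\bar e_n^{\,\rm ran}(p,D)\le C\,n^{1/2-2/p},\\
c\,e^{-C\sqrt{\log n\log\log n}}&\le\frac{\bar e_n^{\,\rm q}(p,D)}{\sqrt{\min\{D,n\}}\;n^{-2/p}}\le C\log^Cn.
\end{align*}
Moreover, $\bar e_n^{\,\rm q}(p,1)\le Cn^{-2/p}$. If $D\ge n^2$, then $c\,n^{1/2-2/p}\le\bar e_n^{\,\rm q}(p,D)\le Cn^{1/2-2/p}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}.

For the lower bounds, split the first $m=kM$ variables into $k$ blocks of size $M$. Let $\phi$ consist of the $N=M^k$ products
\[
\prod_{i=1}^k\frac{y_{j_i}-\mu}{\sigma},\qquad j_i\text{ in the $i$th block}.
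\]
They are orthonormal and have degree $k$. By \eqref{eq:region}, we have $\sum_{j\le m}|z_j-\mu|\le(2\|\bb\|_1+\epsilon)/b_m$ on $\cE(\bb,\epsilon)$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda\le(C_0/b_m)^k,\qquad C_0=(2\|\bb\|_1+\epsilon)/\sigma.
\end{equation}
If $N\ge4n$, then $k\le\log_2N$, so $\log(2kn)\le C\log N$. Also $\lambda\le C\sqrt{\log N}$. Proposition~\ref{prop:lower} and Lemma~\ref{lem:width} now give, with an absolute constant $c$,
\begin{equation}\label{eq:three}
e_n^{\rm det}\ge\frac{2n}{\Lambda^2},\qquad
e_n^{\rm ran}\ge\frac{c\sqrt n}{\Lambda^2\sqrt{\log N}},\qquad
e_n^{\rm q}\ge\frac{c\sqrt{\min\{D,n\}}}{\Lambda^2\sqrt m\,\log N}.
\end{equation}

Take $M=\lceil(4n)^{1/k}\rceil$, so that $m\le2k(4n)^{1/k}$. Let $b_j^p=1/(2m)$ for $j\le m$ and $b_j^p=2^{m-j}/(2m)$ for $j>m$. Then $\|\bb\|_1\le\|\bb\|_p\le1$, and
\[
\Lambda^2\le C_0^{2k}(4k)^{2k/p}(4n)^{2/p}.
\]

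The choice $k=1$ gives the two classical lower bounds. It also gives the bound for $D\ge n^2$. Indeed, in that case $\omega(H)\le N=4n\le4\sqrt D$ and $\lambda\le C$ in Proposition~\ref{prop:lower}.

For general $k$, the third bound in \eqref{eq:three} yields
\[
\bar e_n^{\,\rm q}(p,D)\ge\frac{c\sqrt{\min\{D,n\}}\;n^{-2/p}}{\log n}\,\exp\Big(-Ck\log(2k)-\frac{\log n}{2k}\Big).
\]
Choosing $k=\lceil\sqrt{\log n/\log\log n}\,\rceil$ completes the proof.
\end{proof}

The growing degree is essential to this proof. With $k=1$ and $D=1$, the factor $\sqrt m$ in \eqref{eq:three} would cost $1/2$ in the exponent.

In Theorem~\ref{thm:main} the hardest sequence $\bb$ depends on $n$. The exponents are also exact for each fixed sequence.

\begin{theorem}\label{thm:each}
Suppose that $p_*=\inf\{p>0:\bb\in\ell^p(\N)\}$ lies in $(0,1)$, and fix $D\in\N$. Then the rates of $e_n^{\rm det}(\bb,D)$, $e_n^{\rm ran}(\bb,D)$ and $e_n^{\rm q}(\bb,D)$ are, respectively,
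\[
\frac2{p_*}-1,\qquad\frac2{p_*}-\frac12,\qquad\frac2{p_*}.
\]
\end{theorem}

\begin{proof}
After rescaling $\bb$ and $\epsilon$, Theorem~\ref{thm:upper} applies for every $p\in(p_*,1)$. So the rates are at least as large as stated.

Conversely, fix $s>1/p_*$ and $k\in\N$. There are infinitely many $j$ with $b_j\ge j^{-s}$, since otherwise $p_*\le1/s$. For a large such $j$, put $M=\lfloor j/k\rfloor$, $m=kM$ and $n=\lfloor M^k/4\rfloor$. Then $b_m\ge(2kM)^{-s}$, and \eqref{eq:Lambda} gives $\Lambda^2=O(n^{2s})$. By \eqref{eq:three}, for infinitely many $n$,
\[
e_n^{\rm det}\ge c\,n^{1-2s},\qquad e_n^{\rm ran}\ge\frac{c\,n^{1/2-2s}}{\sqrt{\log n}},\qquad e_n^{\rm q}\ge\frac{c\,n^{-2s-1/(2k)}}{\log n},
\]
where $c$ may depend on $k$ and $s$. Now let $s\downarrow1/p_*$ and $k\to\infty$.
\end{proof}

\subsection{The Rates for Elliptic Response Surfaces}

We return to the set $\cP(\bb)$ of Section~\ref{sec:example}. Minimal errors and rates are defined as before, with $\cP(\bb)$ in place of $\cH_1(\bb,\epsilon)$.

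\begin{theorem}\label{thm:pde}
Let $\mu=0$, and let $b_j=c_0j^{-s}$ with $s>1$ and $\|\bb\|_1\le1/2$. On $\cP(\bb)$, the deterministic rate equals $2s-1$ and the randomized rate equals $2s-1/2$. The quantum rate is at least $2s$.
\end{theorem}

\begin{proof}
By \eqref{eq:region}, the coefficient in \eqref{eq:pde} has real part at least $1/4$ on $\cE(\bb,1/4)$. The complex Lax--Milgram lemma then shows that $\cP(\bb)$ lies in a fixed multiple of $\cH_1(\bb,1/4)$; see \cite{CDS}. Theorem~\ref{thm:each}, with $p_*=1/s$, shows that the three rates are at least as large as stated.

For the converse, let $m=2n$. Take constant functions $\psi_j=v_j$ for $j\le m$, with $\|v\|_\infty\le b_m$, and $\psi_j=0$ for $j>m$. Then $F_v(\by)=1/(1+Z)$, where $Z=\sum_{j\le m}v_jy_j$. We have $|Z|\le1/2$ and $\EE Z^4\le3|v|^4$. Therefore
\begin{equation}\label{eq:ridge}
I(F_v)=1+\sigma^2|v|^2+O(|v|^3),\qquad|v|^3=O(n^{3/2-3s}).
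\end{equation}

Run a deterministic algorithm on $F_0=1$. Consider the polytope of all $v$ with $\|v\|_\infty\le b_m$ for which $Z$ vanishes at the $n$ points used. An extreme point $v$ of this polytope has at least $m-n=n$ coordinates of modulus $b_m$. The algorithm cannot distinguish $F_v$ from $F_0$. By \eqref{eq:ridge}, its error is at least $c\,n^{1-2s}$ for large $n$.

For randomized algorithms take $v=\beta g$, where $g$ is standard Gaussian in $\R^m$ and $\beta=b_m/(2\sqrt{\log(4m)})$. Then $\|v\|_\infty\le b_m$ with probability at least $3/4$. Each evaluation is a function of one linear functional of $g$, and we reveal that functional to the algorithm. By (G4), $|g|^2$ is conditionally a known number plus a $\chi^2$ variable with at least $n$ degrees of freedom. Its conditional density is thus $O(n^{-1/2})$. For small $c>0$, no algorithm finds $|g|^2$ to within $c\sqrt n$ with probability above $1/4$.

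Since $s>1$, the remainder in \eqref{eq:ridge} is $o(\beta^2\sqrt n)$. An algorithm with error $c'\beta^2\sqrt n$ on $\cP(\bb)$, for small $c'$ and large $n$, would therefore find $|g|^2$ to within $c\sqrt n$ with probability at least $9/16$. Hence the randomized error is at least $c''n^{1/2-2s}/\log n$.
\end{proof}

These instances are easy for a quantum algorithm. The function $1/F_v-1$ is linear, so $O(1)$ queries recover $v$ to any accuracy \cite{Jor}. This is why the quantum lower bound requires a different family.

\section{Conclusions and Extensions}
\label{sec:concl}

For the mean of a $(\bb,\epsilon)$-holomorphic map with summability exponent $p\in(0,1)$, the optimal deterministic, randomized and quantum rates are $2/p-1$, $2/p-1/2$ and $2/p$. The quantum gain decreases with the dimension $D$ of the output, and the gain in the exponent is gone when $D\ge n$. This settles, for black-box integration and at the level of exponents, the comparison between quantum and classical methods raised in \cite{ASYZ}.

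Two factors in Theorem~\ref{thm:main} remain open. We do not know whether the factor $\sqrt{\log n}$ in the randomized bounds, or the subpolynomial factor in the quantum bounds, can be removed. We also do not know the exact quantum rate on $\cP(\bb)$, whose members have more structure than holomorphy alone.

Finally, we have charged one unit for each evaluation. An analysis of the total work for a PDE must also include the spatial discretization and the cost of running the solver coherently.

\end{document}
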